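# Worst-case minibatch sizes for approximate Pólya–Gamma Gibbs sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler can be approximated by building the precision matrix of its Gaussian update from a weighted minibatch. We ask how small the minibatch can be in Bayesian logistic regression with $p$ covariates, if the approximate kernel must be within $\epsilon\le 1/2$ of the exact one in total variation at every state. We count the rows used, not the time spent choosing them. For every data set and centered Gaussian prior, $O(\min\{p^{3/2}/\epsilon,\,p^2\})$ rows suffice. For large $p$ we construct data sets on which no rule for selecting and weighting rows improves on this by more than a power of $\log p$. Among rules that never overestimate the precision matrix by more than a factor of two, the bound is sharp up to a universal constant. The lower bounds also apply to the invariant measure of the approximate chain.

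**Keywords:** approximate MCMC; minibatch; logistic regression; total variation; sparsification; lower bound.

## 1 Introduction

Logistic regression with covariates $W_1,\dots,W_N\in\mathbf R^p$, responses $z_i\in\{0,1\}$ and prior $\mathcal N(0,B)$ leads to the posterior distribution

$$
\mu(d\beta)\ \propto\ e^{-\beta^\top B^{-1}\beta/2}\prod_{i=1}^N\frac{e^{z_iW_i^\top\beta}}{1+e^{W_i^\top\beta}}\,d\beta .
$$

It is commonly explored with the Gibbs sampler of Polson, Scott and Windle [14], whose kernel we call $\mathcal P$. Each step draws $\beta$ from a Gaussian distribution whose precision matrix contains a sum of $N$ rank-one terms.

We study kernels $\widetilde{\mathcal P}$ that retain only $m$ of these terms. Johndrow, Mattingly, Mukherjee and Dunson [6] introduced such a kernel to illustrate their theory of approximate MCMC. That theory assumes $\sup_\beta\|\mathcal P(\beta,\cdot)-\widetilde{\mathcal P}(\beta,\cdot)\|_{TV}<\epsilon$, and it chooses $\epsilon$ by weighing bias against a speedup function. Their numerical study posits logarithmic, linear, quadratic and exponential speedups. Their Theorem 4.1 treats uniform minibatches through Pinsker's inequality and asks for a spectral error of order $\epsilon^2/p$. This leaves open what the best choice of rows and weights can achieve.

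Perturbation bounds for approximate chains are surveyed in [16]. Johndrow, Pillai and Smith [7] give lower bounds on the amount of data that subsampling chains must read. Campbell [2] shows, under regularity conditions, that importance-weighted coresets need order $N$ points and that every coreset needs at least $p$. In the other direction, spectral sparsification [1] attains spectral error $\delta$ with $O(p/\delta^2)$ rows. For centered Gaussians this gives total variation error $\epsilon$ with $O(p^2/\epsilon^2)$ rows. Carathéodory's theorem reproduces the matrix exactly with $p(p+1)/2$ rows; see [11]. For a rule that may inspect all the data, the results known to us therefore leave the whole range between $p$ and $p^2$.

We show that the exponent is $3/2$. Theorem 2.1 gives a rule with error $O(p^{3/2}/m)$ for all data and all states. Theorem 2.2 gives a worst-case lower bound for large $p$. It matches up to a constant for rules that at most double the precision matrix, and up to a power of $\log p$ for all rules, until $m$ comes within the same factor of $p^2$.

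The upper bound uses the cancellation that comes from averaging over the minibatch. Kapralov, Potluru and Woodruff [8] exploited a similar cancellation for Gaussians with a sketched covariance matrix. Our selection rule borrows from the cube method [4], the walk of Lovett and Meka [10], and sparsification by partial coloring [15]. The lower bound is related to the bias of the inverse of a sampled matrix, which reweighting can largely correct [3, 12]. In our examples, correcting that bias forces the marginal variances to fluctuate by a detectable amount.

## 2 Error bounds for minibatch kernels

This section gives an upper bound valid for all data, followed by examples that show it to be sharp.

### 2.1 Preliminaries

We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants that may change from line to line, and $g$ is a standard Gaussian vector.

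Let $W$ have rows $W_i^\top$ and put $\kappa=z-1/2$. From the state $\beta$, the kernel $\mathcal P$ draws independent Pólya–Gamma variables $\omega_i\sim\mathrm{PG}(1,W_i^\top\beta)$. It then draws the next state from

$$
\mathcal N(A^{-1}W^\top\kappa,\ A^{-1}),\qquad A=B^{-1}+\sum_i\omega_iW_iW_i^\top .
$$

This kernel leaves $\mu$ invariant [14].

**Definition 2.1.** An *$m$-row rule* draws weights $s\in[0,\infty)^N$ with at most $m$ nonzero entries, from a distribution that may depend measurably on $\beta$, $\omega$, the data and the prior. Its kernel $\widetilde{\mathcal P}$ draws $\omega$ as above, then $s$, and then the next state from

$$
\mathcal N(A_s^{-1}W^\top\kappa,\ A_s^{-1}),\qquad A_s=B^{-1}+\sum_i s_i\omega_iW_iW_i^\top .
$$

The rule is *bounded* if $A_s\preceq 2A$ almost surely.

The algorithm of [6], with fixed minibatch size, sets $s_i=N/m$ on a uniformly chosen subset.

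### 2.2 Main results

The upper bound rests on the following lemma.

**Lemma 2.1.** *Let $c_1,\dots,c_k\succeq0$ be $p\times p$ matrices with $\operatorname{tr}c_i\le6\lambda$ and $\sum_ic_i\preceq3I$. Let $\Pi$ be an orthogonal projection on $\mathbf R^k$, and put $M_\alpha=\sum_i\Pi_{i\alpha}c_i$. Then $\sum_\alpha M_\alpha^2\preceq18\lambda I$, and for every Borel set $F$,*

$$
\Big|\sum_\alpha\frac{d^2}{dx^2}\Big|_{x=0}\mathcal N\big(0,(I+xM_\alpha)^{-1}\big)(F)\Big|\le34\lambda\sqrt p .
$$

*Proof.* Put $V=\sum_\alpha M_\alpha^2$. For any vector $y$,

$$
y^\top Vy=\sum_{i,j}\Pi_{ij}\langle c_iy,c_jy\rangle\le\sum_i|c_iy|^2\le18\lambda|y|^2,
$$

which is the first claim.

The matrix $\Gamma_{ij}=\operatorname{tr}(c_ic_j)$ has entries in $[0,36\lambda^2]$. Hence the tensor $f=\sum_\alpha M_\alpha\otimes M_\alpha$ has squared Euclidean norm

$$
|f|^2=\|\Pi\Gamma\Pi\|_F^2\le\|\Gamma\|_F^2\le36\lambda^2\Big\|\sum_ic_i\Big\|_F^2\le(18\lambda)^2p .
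$$

Differentiating the Gaussian density shows that the sum in the statement equals $\mathbf E[1_F(g)\phi(g)]$, where

$$
\phi(g)=\sum_\alpha\Big\{\tfrac14\big(g^\top M_\alpha g-\operatorname{tr}M_\alpha\big)^2-\tfrac12\operatorname{tr}M_\alpha^2\Big\}.
$$

Let $I_q(\cdot)$ denote the Wiener chaos of order $q$ with a given coefficient tensor. Chaoses of different orders are orthogonal, and $\mathbf E I_q(f)^2\le q!\,|f|^2$. The product formula [13, Section 2.7] gives

$$
(g^\top Mg-\operatorname{tr}M)^2=I_4(M\otimes M)+4I_2(M^2)+2\operatorname{tr}M^2 .
$$

Thus $\phi=\frac14I_4(f)+I_2(V)$, and $\mathbf E\phi^2\le(\frac32+2)(18\lambda)^2p\le(34\lambda)^2p$. ∎

**Theorem 2.1.** *There is a universal constant $C$ such that, for every data set, every $B\succ0$ and every $m\ge Cp^{3/2}$, some bounded $m$-row rule satisfies*

$$
\sup_\beta\|\mathcal P(\beta,\cdot)-\widetilde{\mathcal P}(\beta,\cdot)\|_{TV}\le\frac{Cp^{3/2}}m .
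$$

*If $m\ge p(p+1)/2$, some bounded $m$-row rule has $\widetilde{\mathcal P}=\mathcal P$.*

*Proof.* The last claim is Carathéodory's theorem for the cone generated by the matrices $\omega_iW_iW_i^\top$.

For the first claim, fix $\omega$ and put

$$
v_i=\sqrt{\omega_i}\,A^{-1/2}W_i,\qquad b=A^{-1/2}W^\top\kappa,\qquad \Delta=\sum_i(s_i-1)v_iv_i^\top .
$$

Then $A_s=A^{1/2}(I+\Delta)A^{1/2}$. We construct random weights, at most $m$ of them nonzero, such that

$$
\Delta b=0,\qquad\|\Delta\|\le\tfrac12,\qquad\big\|\mathbf E\,\mathcal N(0,(I+\Delta)^{-1})-\mathcal N(0,I)\big\|_{TV}\le\frac{Cp^{3/2}}{m}. \tag{1}
$$

The first property makes the exact and approximate conditional means equal. The second makes the rule bounded. The third then gives the theorem, after an affine change of variables and integration over $\omega$. Every step of the construction is measurable in $\omega$. We may assume $m\ge32p$.

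*The walk.* Start from $s\equiv1$ and move the weights continuously, in stages. Stop and declare failure if $\|\Delta\|$ reaches $1/2$.

A stage begins if the number $q$ of nonzero weights exceeds $m$. Put $\lambda=p/q$ and $a_i=s_iv_iv_i^\top$, using the weights at the start of the stage. Since $\sum_ia_i\preceq\frac32I$, the set

$$
S=\{i:\ s_i>0,\ \operatorname{tr}a_i\le3\lambda\}
$$

has at least $q/2$ elements. During the stage, the weight of each $i\in S$ is multiplied by $y_i\in[0,2]$. The vector $y$ starts at $\mathbf 1$ and follows $dy=\Pi\,d\xi$, where $\xi$ is a Brownian motion and $\Pi$ is the orthogonal projection onto

$$
\Big\{x\in\mathbf R^S:\ x_i=0\text{ whenever }y_i\in\{0,2\},\quad\sum_ix_i=0,\quad\sum_ix_ia_ib=0\Big\}.
$$

This projection changes only finitely often, and the walk preserves $\Delta b=0$. The stage ends when at most $|S|/4$ coordinates remain in $(0,2)$.

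Until then, $|y-\mathbf 1|^2$ is at most $|S|$ and has drift

$$
\operatorname{tr}\Pi\ge|S|/4-p-1\ge|S|/8 .
$$

So at any moment the conditional expected remaining length of the stage is at most $8$. Suppose the stage ends with $f_0$ coordinates at $0$ and $f_2$ at $2$. Then $f_0+f_2\ge3|S|/4$, while $\sum_i(y_i-1)=0$ gives $f_2-f_0\le|S|/4$. Hence $f_0\ge q/8$.

Successive values of $q$ therefore shrink by a factor of $7/8$ or less, and the sum of $1/q$ over all stages is at most $8/m$. Let $\zeta$ be the time at which the whole procedure stops, and put $\Theta=\int_0^\zeta\lambda_t\,dt$. At every time $t$, the conditional expectation of $\int_t^\zeta\lambda_u\,du$ is at most $64p/m$. Consequently

$$
\mathbf E\Theta\le\frac{64p}m,\qquad
\mathbf E\Theta^2=2\,\mathbf E\int_0^\zeta\lambda_t\int_t^\zeta\lambda_u\,du\,dt\le2\Big(\frac{64p}m\Big)^2. \tag{2}
$$

*Total variation.* We have $d\Delta=\sum_\alpha M_\alpha\,d\xi_\alpha$ with $M_\alpha=\sum_i\Pi_{i\alpha}a_i$. Since $I+\Delta_t\succeq I/2$, Lemma 2.1 applies to

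$$
c_i=(I+\Delta_t)^{-1/2}a_i(I+\Delta_t)^{-1/2},\qquad i\in S .
$$

After a linear change of variables, it shows that the Itô drift of $\mathcal N(0,(I+\Delta_t)^{-1})(F)$ is at most $17\lambda_t\sqrt p$ in absolute value. This function of $\Delta$ has bounded derivatives on $\{\|\Delta\|\le1/2\}$, and $\mathbf E\zeta<\infty$. So the martingale term has mean zero, and (2) gives

$$
\big\|\mathbf E\,\mathcal N(0,(I+\Delta_\zeta)^{-1})-\mathcal N(0,I)\big\|_{TV}\le17\sqrt p\ \mathbf E\Theta\le Cp^{3/2}/m .
$$

*Failure.* The drift of $\operatorname{tr}\Delta^4$ is

$$
\sum_\alpha\big\{4\operatorname{tr}(\Delta^2M_\alpha^2)+2\operatorname{tr}(\Delta M_\alpha\Delta M_\alpha)\big\}\le6\operatorname{tr}\Big(\Delta^2\sum_\alpha M_\alpha^2\Big)\le108\lambda\|\Delta\|_F^2,
$$

where the last step is Lemma 2.1 with $c_i=a_i$. The process $\|\Delta_{t\wedge\zeta}\|_F^2$ is a bounded submartingale, and $\|\Delta\|_F^4\le p\operatorname{tr}\Delta^4$. Hence

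$$
\mathbf E\operatorname{tr}\Delta_\zeta^4\le108\,\mathbf E\big[\Theta\|\Delta_\zeta\|_F^2\big]\le108\,\big(p\,\mathbf E\Theta^2\ \mathbf E\operatorname{tr}\Delta_\zeta^4\big)^{1/2}.
$$

By (2), the probability of failure is at most $16\,\mathbf E\operatorname{tr}\Delta_\zeta^4\le Cp^3/m^2$. This is at most $p^{3/2}/m<1$ once $m/p^{3/2}$ exceeds a universal constant.

Draw $s$ from the law of the final weights conditioned on success. Conditioning changes the Gaussian mixture by at most the failure probability, so (1) holds. ∎

**Remark 2.1.** The constraint $\Delta b=0$ removes all dependence on $W^\top\kappa$. The proof of Theorem 4.1 in [6] instead controls the conditional mean through $|W^\top\kappa|^2\le pN$. That inequality fails for large samples with a nonvanishing signal, where $|W^\top\kappa|$ is of order $N$. We do not use that theorem.

### 2.3 Sharpness

We consider two cases:

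- **(B)** The rule is bounded, and $\theta=1$.
- **(U)** The rule is unrestricted, and $\theta=(\log p)^{-26}$.

**Theorem 2.2.** *There are universal constants $c,C,p_0$ for which the following holds in each case. For every $p\ge p_0$ and all sufficiently large $N$, there are a data set and a prior $\mathcal N(0,B)$ such that, for every $1\le m\le c\theta p^2$, every $m$-row rule allowed in that case, and every probability measure $\nu$,*

$$
\|\nu\widetilde{\mathcal P}-\mu\|_{TV}\ \ge\ \max\Big\{c\min(1,r),\ \ 1-\frac Cr-\frac C{\log p}\Big\},\qquad r=\frac{\theta p^{3/2}}m .
$$

Here we give the examples and the inequality that drives the proof. The remaining steps are in the Appendix.

Write $\ell=\log p$ and choose parameters as follows:

$$
\begin{aligned}
\text{(B)}\quad&K=1,&&\eta=\tfrac12,&&L=8;\\
\text{(U)}\quad&K=\lceil10^5\ell^3\rceil,&&\eta=\tfrac1{600\ell},&&L=3J,\quad J=\tfrac K{6\ell}.
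\end{aligned}
$$

Put $n=\lfloor p/(3K)\rfloor$ and $d=3nK$. Split $\mathbf R^d$ into $3n$ blocks of size $K$. The first group $\mathcal I_1$ has $2n$ blocks and the second group $\mathcal I_2$ has $n$. For a matrix $M$, let $M_{jj}$ be its $j$th diagonal block and $M_{\rm loc}$ its block-diagonal part.

Attach a unit vector $u_j\in\mathbf R^K$ to each block. In case (B) take $u_j=1$. In case (U) require

$$
\langle u_i,u_j\rangle^2\le1/J\qquad(i\ne j). \tag{3}
$$

Such vectors exist. By Hoeffding's inequality, a pair of independent normalized sign vectors violates (3) with probability at most $2p^{-3}$, and there are fewer than $p^2/2$ pairs.

For $k\in\mathcal I_1$ and $l\in\mathcal I_2$, let $v_{kl}$ equal $u_l$ in block $k$, equal $u_k/\sqrt2$ in block $l$, and vanish elsewhere. In case (B) these are the rows of an unbalanced two-way layout. For weights $w_{kl}\ge0$, define

$$
G=\frac\eta n\sum_{k,l}v_{kl}v_{kl}^\top,\qquad\Lambda_0=I-G_{\rm loc},\qquad\Lambda(w)=\Lambda_0+\sum_{k,l}w_{kl}v_{kl}v_{kl}^\top .
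$$

Each diagonal block of $G$ has trace $\eta$, so $(1-\eta)I\preceq\Lambda_0\preceq I$. In particular $\Lambda(w)^{-1}\preceq2I$.

The matrix $\Lambda_0$ will be the prior precision. The limiting posterior precision will be $\Lambda_*=\Lambda_0+G$, which satisfies

$$
(\Lambda_*)_{\rm loc}=I,\qquad\|\Lambda_*-I\|_F^2=2\eta^2. \tag{4}
$$

Write $\gamma_w=\mathcal N(0,\Lambda(w)^{-1})$ and $\gamma_*=\mathcal N(0,\Lambda_*^{-1})$. Let $H$ be the diagonal matrix equal to $-1$ on the first group and $2$ on the second. It is chosen so that $v_{kl}^\top Hv_{kl}=0$ for every row.

**Lemma 2.2.** *Put $\Delta=\Lambda(w)-I$ and $X=\Lambda(w)^{-1}-I$.*

1. *We have $\|X\|_F\le2\|\Delta\|_F$ and $|\operatorname{tr}(HX)|\le4\|\Delta\|_F^2$.*
2. *If $w$ has at most $m$ nonzero entries and $m\ge p$, then $\|\Delta\|_F^2\ge2n^2\eta^2/m$.*
3. *If $\Lambda(w)\preceq LI$, then*
$$
\operatorname{tr}(HX)+\frac{9L}4\|X_{\rm loc}\|_F^2\ \ge\ \frac{\|\Delta\|_F^2}{4L}.
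$$

*Proof.* Set

$$
Q=X+\Delta=\Delta\Lambda(w)^{-1}\Delta=-X\Delta=-\Delta X .
$$

Since $v_{kl}^\top Hv_{kl}=0$ and $\operatorname{tr}(HG_{\rm loc})=\operatorname{tr}(HG)=0$, we have $\operatorname{tr}(H\Delta)=0$. Hence $\operatorname{tr}(HX)=\operatorname{tr}(HQ)$. Claim 1 follows from $X=-\Lambda(w)^{-1}\Delta$ and $0\preceq Q\preceq2\Delta^2$.

For claim 2, let $\sigma=\sum w_{kl}$. The off-diagonal blocks contribute $\sum w_{kl}^2\ge\sigma^2/m$ to $\|\Delta\|_F^2$. The diagonal entries in the first group sum to $\sigma-2n\eta$, so they contribute at least $(\sigma-2n\eta)^2/m$. The total is at least $2n^2\eta^2/m$.

For claim 3, write $H=\frac12I+\frac32Z$, where $Z$ is $-1$ on the first group and $+1$ on the second. The matrix $\Delta-\Delta_{\rm loc}$ has entries only between the two groups, so it anticommutes with $Z$. Therefore

$$
\operatorname{tr}(ZQ)=-\tfrac12\operatorname{tr}\big(X(\Delta Z+Z\Delta)\big)=-\operatorname{tr}(X_{\rm loc}Z\Delta_{\rm loc}).
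$$

Also $\operatorname{tr}Q\ge\|\Delta\|_F^2/L$. Thus

$$
\operatorname{tr}(HX)\ge\frac{\|\Delta\|_F^2}{2L}-\frac32\|X_{\rm loc}\|_F\|\Delta\|_F .
$$

The inequality $\frac32xy\le\frac{9L}4x^2+\frac1{4L}y^2$ finishes the proof. ∎

In case (B), the lemma leaves a minibatch two possibilities. Either the variances in the two groups are out of balance by a total of order $p^2/m$, or their squared errors sum to that order. Second moments reveal the first effect and fourth moments reveal the second. Both statistics have noise of order $\sqrt p$, which accounts for the ratio $p^{3/2}/m$. The larger blocks in case (U) serve to expose very large weights.

**Remark 2.2.** Averaging over the minibatch is essential for getting below $p^2$ rows. By [5, Theorem 1.1],

$$
\|\gamma_w-\gamma_*\|_{TV}\ge\tfrac1{100}\min\big\{1,\ \|\Lambda_*^{-1/2}(\Lambda(w)-\Lambda_*)\Lambda_*^{-1/2}\|_F\big\}.
$$

For the design of case (B) and large $p$, Lemma 2.2(2) and (4) show that the right side equals $1/100$ for every $w$ with at most $cp^2$ nonzero entries.

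## 3 Optimal computation

Let $m^*(p,\epsilon)$ be the least $m$ such that every data set with $p$ covariates, under every prior $\mathcal N(0,B)$, admits an $m$-row rule with

$$
\sup_\beta\|\mathcal P(\beta,\cdot)-\widetilde{\mathcal P}(\beta,\cdot)\|_{TV}\le\epsilon .
$$

Define $m^*_b(p,\epsilon)$ in the same way using bounded rules.

**Theorem 3.1.** *There are universal constants $c,C,p_0$ such that, for $p\ge p_0$ and $0<\epsilon\le1/2$, with $m_0=\min\{p^{3/2}/\epsilon,\,p^2\}$,*

$$
c\,m_0\le m_b^*(p,\epsilon)\le C\,m_0,\qquad\frac{c\,m_0}{(\log p)^{26}}\le m^*(p,\epsilon)\le C\,m_0 .
$$

*Proof.* The upper bounds follow from Theorem 2.1.

Suppose an $m$-row rule has error at most $\epsilon$ on the data of Theorem 2.2. If $m>c\theta p^2$ there is nothing to prove. Otherwise, $\mu\mathcal P=\mu$ gives $\|\mu\widetilde{\mathcal P}-\mu\|_{TV}\le\epsilon\le1/2$. For large $p$, the second bound in Theorem 2.2 forces $r\le C$. The first bound then gives $\epsilon\ge cr$, that is, $m\ge c\theta p^{3/2}/\epsilon$. ∎

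In [6], the cost of a step is taken to be proportional to the number of rows, so the speedup is $N/m$. Under this accounting, and for large $N$, the best speedup that bounded rules can guarantee is of order

$$
N\max\{\epsilon\,p^{-3/2},\ p^{-2}\}.
$$

It is linear in $\epsilon$ above $p^{-1/2}$. Below that level, approximation gains at most a constant factor over an exact minibatch.

**Remark 3.1.** A longer run cannot remove the error in Theorem 2.2. Every invariant measure of $\widetilde{\mathcal P}$ has the form $\nu\widetilde{\mathcal P}$, and so does every time average $T^{-1}\sum_{k=1}^T\nu_0\widetilde{\mathcal P}^k$. The lower bound therefore applies to all of them. If $p\to\infty$ and $m=o(\theta p^{3/2})$, their total variation distance from the posterior tends to one.

## 4 Discussion

A weighted minibatch of order $p$ rows approximates a precision matrix spectrally, and one of order $p^2$ rows reproduces it exactly. Accuracy of the transition kernel has its own worst-case threshold at $p^{3/2}$, up to the logarithmic factors in the unrestricted case.

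The results have three limitations. First, the rule in Theorem 2.1 inspects all the data and uses the exact matrix $A$. It shows that the lower bound is attained, but it is not a faster sampler. Second, the lower bound is a worst-case statement about updates of the form in Definition 2.1. Our examples have balanced responses and informative priors, and other data may need fewer rows. Third, we have not optimized the power of $\log p$, and we do not know whether unbounded weights can gain more than a constant factor.

## Appendix: Proof of Theorem 2.2

Throughout, $p$ exceeds a universal constant and $m\le c_0\theta p^2$, so that $r\sqrt p\ge1/c_0$. The small constant $c_0$ is fixed at the end, and no other constant depends on it. We may assume $m\ge p$. Indeed, a rule with fewer rows is also a $p$-row rule, and $r\ge\log p$ when $m=p$.

We keep the notation $\Delta,X$ of Lemma 2.2. Call $w$ *regular* if there is a number $D\ge2n^2\eta^2/m$ with

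$$
\|X\|_F^2\le8D,\qquad\operatorname{tr}(HX)+800L^2\|X_{\rm loc}\|_F^2\ge\frac D{4L}. \tag{5}
$$

By Lemma 2.2, $w$ is regular if it has at most $m$ nonzero entries and $\Lambda(w)\preceq LI$; take $D=\|\Delta\|_F^2$. In case (U), call $w$ *overloaded* if $\operatorname{tr}X_{jj}\le-J/7$ for some block $j$.

The proof has four parts:

- (a) In case (U), every sparse $w$ is regular or overloaded.
- (b) One statistic has a shifted mean under every regular $w$.
- (c) Mixtures of the corresponding Gaussians are far from $\gamma_*$.
- (d) The construction can be realized as a logistic regression.

### Part (a): Control of large weights

Assume case (U), and let $w$ have at most $m$ nonzero entries. Put $\Sigma=\Lambda(w)^{-1}$.

Fix a block $j$, and let $i$ range over the blocks of the other group. Let $v_i$ be the row joining $j$ and $i$, and let $t_i$ be the minimum of its weight and $1$. We call $\sum_it_i$ the *load* of $j$. With $M=\sum_it_iu_iu_i^\top$, we claim that

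$$
\Sigma_{jj}\preceq(1-\eta)^{-1}(I+M/4)^{-1}. \tag{6}
$$

To see this, note that $\Lambda(w)\succeq(1-\eta)(I+\sum_it_iv_iv_i^\top)$. For $y\in\mathbf R^d$, put $x_i=\langle u_j,y_i\rangle$. Then $|y|^2\ge|y_j|^2+\sum_ix_i^2$, and

$$
v_i^\top y=a\langle u_i,y_j\rangle+a'x_i,\qquad\{a,a'\}=\{1,2^{-1/2}\}.
$$

For every real $\xi$,

$$
\min_x\big\{x^2+t_i(a\xi+a'x)^2\big\}=\frac{t_ia^2\xi^2}{1+t_ia'^2}\ge\frac{t_i\xi^2}4 .
$$

Hence $y^\top\Lambda(w)y\ge(1-\eta)\,y_j^\top(I+M/4)y_j$. The minimum of the left side with $y_j$ fixed is $y_j^\top\Sigma_{jj}^{-1}y_j$, which proves (6).

*Suppose some block has load at least $J$.* Decrease the $t_i$ until they sum to $J$, which preserves (6). Then $\operatorname{tr}M=J$, and (3) gives $\operatorname{tr}M^2\le2J$. By the Cauchy–Schwarz inequality, the eigenvalues $\lambda_k$ of $M$ satisfy

$$
K-\operatorname{tr}(I+M/4)^{-1}=\sum_k\frac{\lambda_k}{4+\lambda_k}\ge\frac{J^2}{4J+2J}=\frac J6 .
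$$

Since $2\eta K=J/50$, (6) yields

$$
\operatorname{tr}\Sigma_{jj}\le(1+2\eta)(K-J/6)\le K-J/7 .
$$

So $w$ is overloaded.

*Suppose every load is less than $J$.* Call a row heavy if its weight exceeds $1$, and let $\rho$ be the number of heavy rows. If block $j$ meets a heavy row $v_i$, then (6) gives

$$
u_i^\top\Sigma_{jj}u_i\le\tfrac45(1-\eta)^{-1}\le0.9,
$$

so $\|X_{jj}\|_F^2\ge1/100$. Each block meets fewer than $J$ heavy rows. Therefore

$$
\rho\le100J\,\|X_{\rm loc}\|_F^2. \tag{7}
$$

Delete the heavy rows to obtain weights $\hat w$, with corresponding matrices $\hat\Delta$ and $\hat X$. Every row satisfies $vv^\top\preceq2(vv^\top)_{\rm loc}$, so $\Lambda(\hat w)\preceq(1+2J)I\preceq LI$. The matrix $\hat X-X$ lies between $0$ and $2I$ and has rank at most $\rho$. Hence

$$
|\operatorname{tr}H(\hat X-X)|\le4\rho,\qquad\|\hat X-X\|_F^2\le4\rho .
$$

Put $D=\|\hat\Delta\|_F^2+\rho$. Lemma 2.2 applied to $\hat w$ gives $D\ge2n^2\eta^2/m$ and $\|X\|_F^2\le2\|\hat X\|_F^2+8\rho\le8D$. It also gives

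$$
\begin{aligned}
\operatorname{tr}(HX)&\ge\frac{\|\hat\Delta\|_F^2}{4L}-\frac{9L}4\big(2\|X_{\rm loc}\|_F^2+8\rho\big)-4\rho\\
&\ge\frac D{4L}-\frac{9L}2\|X_{\rm loc}\|_F^2-23L\rho .
\end{aligned}
$$

Substituting (7) with $J=L/3$ proves (5). So $w$ is regular.

### Part (b): A test statistic

Let $h_j\in\{-1,2\}$ be the value of $H$ on block $j$. For $x\in\mathbf R^K$ and $y\in\mathbf R^d$, define

$$
\psi_j(x)=h_j(|x|^2-K)+400L^2\big\{|x|^4-2(K+2)|x|^2+K(K+2)\big\},\qquad\Psi(y)=\sum_j\psi_j(y_j).
$$

Let $Y=\Sigma^{1/2}g$, where $\Sigma=I+X\preceq2I$. From $\mathbf E|Y_j|^4=(\operatorname{tr}\Sigma_{jj})^2+2\|\Sigma_{jj}\|_F^2$ we obtain

$$
\mathbf E\Psi(Y)=\operatorname{tr}(HX)+400L^2\sum_j\big\{(\operatorname{tr}X_{jj})^2+2\|X_{jj}\|_F^2\big\}. \tag{8}
$$

We bound variances by the Gaussian Poincaré inequality, $\operatorname{Var}f(g)\le\mathbf E|\nabla f(g)|^2$. Here

$$
\nabla\psi_j(x)=\big\{2h_j+1600L^2(|x|^2-K-2)\big\}x .
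$$

The blocks of $\nabla\Psi(g)$ are independent and invariant under orthogonal maps, so

$$
\mathbf E\,\nabla\Psi(g)\nabla\Psi(g)^\top\preceq CL^4K^2I .
$$

Also

$$
|\nabla\psi_j(x)-\nabla\psi_j(\tilde x)|\le CL^2(K+|x|^2+|\tilde x|^2)\,|x-\tilde x|.
$$

A centered Gaussian vector $\xi$ satisfies $\mathbf E|\xi|^{2k}\le C(\mathbf E|\xi|^2)^k$ for $k\le4$. The Cauchy–Schwarz inequality in each block therefore gives

$$
\mathbf E|\nabla\Psi(Y)-\nabla\Psi(g)|^2\le CL^4K^2\sum_j\mathbf E|Y_j-g_j|^2=CL^4K^2\|\Sigma^{1/2}-I\|_F^2 .
$$

The gradient of $g\mapsto\Psi(\Sigma^{1/2}g)-\Psi(g)$ is

$$
\Sigma^{1/2}\{\nabla\Psi(Y)-\nabla\Psi(g)\}+(\Sigma^{1/2}-I)\nabla\Psi(g),
$$

and $\|\Sigma^{1/2}-I\|_F\le\|X\|_F$. So there is a universal $C_1\ge1$ such that

$$
T=\frac{\Psi}{C_1L^2K\sqrt p},\qquad U=T(Y)-T(g)
$$

satisfy

$$
\mathbf ET(g)=0,\qquad\operatorname{Var}T(g)\le1,\qquad\operatorname{Var}U\le\|X\|_F^2/p. \tag{9}
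$$

Let $w$ be regular, and put $\delta=\mathbf EU$ and $a=1/(4C_1L^3K)\le1$. By (5), (8) and (9),

$$
\delta\ge aD/\sqrt p,\qquad\operatorname{Var}U\le8\delta^2/(a^2D).
$$

In case (B), $a\ge c$ and $D\ge cp^2/m$. In case (U), $a\ge c\ell^{-9}$ and $D\ge c\ell^{-8}p^2/m$. In both cases $a^2D\ge c\theta p^2/m=cr\sqrt p$. Hence, for a universal $c_1>0$,

$$
\delta\ge c_1r,\qquad\operatorname{Var}U\le\frac{\delta^2}{c_1r\sqrt p}. \tag{10}
$$

Finally, let $U_*$ be the variable $U$ for $\Sigma=\Lambda_*^{-1}$. By (4) and Lemma 2.2(1), both $\|X\|_F^2$ and $|\operatorname{tr}(HX)|$ are then at most $2$. Since $(\operatorname{tr}X_{jj})^2\le K\|X_{jj}\|_F^2$, (8) and (9) give

$$
\mathbf EU_*^2\le C/p. \tag{11}
$$

### Part (c): Separation from the target

In case (B) let $\mathcal E=\emptyset$. In case (U) let

$$
\mathcal E=\{y:\ \min_j|y_j|^2\le K-J/14\}.
$$

Consider case (U). By (4), every diagonal block of $\Lambda_*^{-1}$ dominates $I$. So under $\gamma_*$, each $|y_j|^2$ stochastically dominates a $\chi^2_K$ variable. The bound $\mathbf P(\chi^2_K\le K-x)\le e^{-x^2/(4K)}$ from [9, Lemma 1] gives

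$$
\gamma_*(\mathcal E)\le p\,e^{-J^2/(784K)}\le1/p. \tag{12}
$$

If $w$ is overloaded, then under $\gamma_w$ some $|y_j|^2$ has mean at most $K-J/7$ and variance at most $8K$. Chebyshev's inequality gives

$$
\gamma_w(\mathcal E^c)\le1568K/J^2\le1/\ell. \tag{13}
$$

Now let $\bar\gamma$ be any mixture of measures $\gamma_w$ with $w$ regular or overloaded. We prove two lower bounds on its distance from $\gamma_*$.

*First bound.* Let $\chi(x)=\max\{-2,\min(x,3)\}$. By (9), $\mathbf P(|T(g)|\le2)\ge3/4$. Therefore

$$
\mathbf E\chi(T(g)+x)-\mathbf E\chi(T(g))\ge3x/4\qquad(0\le x\le1).
$$

Take $c_0\le c_1/100$, so that (10) gives $\operatorname{Var}U\le\delta^2/100$ for regular $w$. We bound $\mathbf E\chi(T(g)+U)-\mathbf E\chi(T(g))$ from below.

- If $\delta\le1$, it is at least $3\delta/4-\delta/10$, because $\chi$ is $1$-Lipschitz.
- If $\delta>1$, then $\mathbf P(U<1/2)\le1/25$. Since $\chi$ is nondecreasing with oscillation $5$, the difference is at least $3/8-1/5$.

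In either case it is at least $\min(\delta,1)/6$.

Put $F=\chi\circ T+10\cdot1_{\mathcal E}$, which takes values in $[-2,13]$. For regular $w$, (10), (11) and (12) give

$$
\gamma_wF-\gamma_*F\ge\tfrac16\min(c_1r,1)-C/\sqrt p .
$$

For overloaded $w$, (12) and (13) show that the left side is at least $1$. Averaging over $w$ yields

$$
\|\bar\gamma-\gamma_*\|_{TV}\ge c\min(1,r)-C/\sqrt p. \tag{14}
$$

*Second bound.* Suppose $r\ge1$, and let $\mathcal E'=\mathcal E\cup\{T>c_1r/2\}$. By (9), (11) and (12), $\gamma_*(\mathcal E')\le C/r^2+1/p$. For regular $w$, Chebyshev's inequality and (10) give

$$
1-\gamma_w(\mathcal E')\le\frac{8+8\operatorname{Var}U}{\delta^2}\le\frac Cr .
$$

For overloaded $w$ we use (13). Hence

$$
\|\bar\gamma-\gamma_*\|_{TV}\ge1-C/r-C/\ell. \tag{15}
$$

With $C\ge1$, this also holds for $r<1$.

### Part (d): The logistic regression

Take $B^{-1}=\Lambda_0\oplus I_{p-d}$, and let all covariates vanish in the last $p-d$ coordinates. Projection cannot increase total variation, so we discard those coordinates.

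For each pair $(k,l)$, include $2R$ observations with covariate

$$
W_{kl}=\Big(\frac{2\eta}{nR}\Big)^{1/2}v_{kl}.
$$

Give $R$ of them the response $1$ and $R$ the response $0$. Any larger value of $N$ is reached by adding observations with zero covariates.

Then $W^\top\kappa=0$, and the likelihood is proportional to

$$
\prod_{k,l}\cosh(W_{kl}^\top\beta/2)^{-2R}.
$$

This function is at most $1$ and converges pointwise to $e^{-\beta^\top G\beta/2}$ as $R\to\infty$. By dominated convergence, $\|\mu-\gamma_*\|_{TV}\le1/p$ for large $R$.

For any $m$-row rule, $A_s=\Lambda(w)$ for some $w$ with at most $m$ nonzero entries, and the conditional mean is zero. So $\nu\widetilde{\mathcal P}$ is a mixture of the measures $\gamma_w$. In case (U), Part (a) shows that it is of the form $\bar\gamma$.

In case (B), let $\bar\omega_{kl}$ be the average of the $2R$ latent variables belonging to $(k,l)$. Then

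$$
A=\Lambda_0+\frac{4\eta}n\sum_{k,l}\bar\omega_{kl}\,v_{kl}v_{kl}^\top .
$$

The law $\mathrm{PG}(1,x)$ is obtained by tilting $\mathrm{PG}(1,0)$ with the nonincreasing function $e^{-x^2\omega/2}$ [14]. It is therefore stochastically dominated by $\mathrm{PG}(1,0)$, which has mean $1/4$ and finite second moment. By Chebyshev's inequality, uniformly in $\beta$, all the $\bar\omega_{kl}$ are at most $1/2$ except with probability $Cn^2/R$. This probability is at most $1/p$ for large $R$. Outside the exceptional event,

$$
A_s\preceq2A\preceq4\Lambda_*\preceq8I=LI,
$$

so $w$ is regular. Thus $\nu\widetilde{\mathcal P}$ is within $1/p$ of a mixture of the form $\bar\gamma$.

In both cases, (14) and (15) therefore bound $\|\nu\widetilde{\mathcal P}-\mu\|_{TV}$ from below, up to an additional error of $2/p$. Finally,

$$
\sqrt p\,\min(1,r)\ge\min(\sqrt p,\,1/c_0).
$$

Taking $c_0$ small and $p_0$ large absorbs the terms $C/\sqrt p$ and $2/p$, and the theorem follows. ∎
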